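# Minimizing Latency of Capacitated k-Tours with Finite Stock

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider capacitated vehicle routing when the goods can run out. A fleet of $k$ identical vehicles of capacity $Q$ starts from arbitrary depots in a metric space. Identical items are stored at arbitrary points, any vehicle may load any item, and each client needs one item. We give a deterministic polynomial-time constant-factor approximation for total weighted latency that exceeds neither the capacity nor the stock. We know of no previous constant-factor approximation, even for one vehicle. The same constant holds for the $\ell_p$ norms of the latencies and for the makespan.

These results follow from one theorem: if each client has an arbitrary nondecreasing cost of waiting, then vehicles that are $O(1/\epsilon)$ times faster can be routed at $1+\epsilon$ times the optimal cost. The guarantee holds even against schedules that pass items between vehicles, which ours never do. The main tool turns a fractional transportation plan into truckloads while keeping every route short. It reduces the plan to a forest, which can be cut into parts of small diameter at only a constant loss.

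**Keywords** approximation · k-travelling repairmen · finite stock · pickup and delivery · latency

## 1 Introduction

Latency objectives model deliveries, such as relief supplies, in which the time clients wait matters more than the distance driven. Martin and Salavatipour [18] gave constant-factor approximations for the latency of capacitated vehicles that return to their depots to reload. Their depots never run out. In an emergency, however, stock is usually limited and scattered, and an item given to one client may force another to wait for one from far away.

We study the *capacitated k-travelling repairmen problem with finite stock* (FS-CkTRP). The input consists of depots $R=\{r_1,\dots,r_k\}$, items $S$, clients $C$ with $|C|\le|S|$, an integer capacity $Q\ge1$, and an integer-valued metric $d$ on the disjoint union $V=R\cup S\cup C$. Distinct points may be at distance zero. Thus a warehouse holding $b$ items is listed as $b$ points, and a splittable demand for $w$ items is listed as $w$ clients.

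Vehicle $i$ starts empty at $r_i$ at time 0 and moves at unit speed. A *schedule* must obey three rules:

1. A vehicle holds at most $Q$ items at any time.
2. Each client receives one item, and no item is used twice. Any vehicle may load any item, and any item suits any client.
3. An item stays on the vehicle that loaded it until it is delivered.

The *latency* $t_c$ is the time at which client $c$ receives its item. A *schedule with transfers* may ignore rule 3, leaving items at intermediate points for any vehicle to collect.

If every client has an item at its own location, this is the multi-depot k-travelling repairmen problem. If all vehicles and items start at one location, it is the single-depot unit-demand problem of [18]. With several depots our model differs from theirs, since our vehicles may load anywhere. If every item has a vehicle at its location, minimizing total latency is minimum-cost bipartite matching.

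The last case shows why a new approach is needed. The framework of [9,18] serves as many clients as it can within geometrically growing budgets, and relies on early choices never harming the remaining clients. With finite stock they can. The analogous greedy rule for matching loses a polynomial factor [20].

### 1.1 Related Work

For one uncapacitated vehicle, Blum *et al.* [1] gave the first constant-factor approximation for latency, and Chaudhuri *et al.* [7] obtained the ratio 3.59. For multiple depots, Chekuri and Kumar [9] gave a constant, and Post and Swamy [19] obtained 8.497. With capacities and unlimited stock, [18] obtains 25.49 for unit demands and 42.49 for unsplit demands. Das *et al.* [10] give constants for point-to-point requests served one at a time, where the source of each delivery is part of the input.

For one vehicle, $|S|=|C|$, and the objective of tour length, our model is the *Q-delivery TSP*. Chalasani and Motwani [4] gave the first constant-factor approximation. Charikar *et al.* [5] improved it and showed that intermediate drops save only a constant factor. If each item has a prescribed destination, such drops can save a factor polynomial in $Q$ [6]. In that setting, Gørtz *et al.* [14] give an $O(\log^3|V|)$-approximation for multi-depot makespan with transfers.

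Hard limits on deliveries have also been studied for other objectives. Das, Jain and Kumar [11] give a constant for min-max tree cover with a uniform limit on the clients per tree. Zhao and Xiao [21] recently gave a constant for total length in multi-depot split delivery routing with limited fleets.

### 1.2 Our Results

All our algorithms are deterministic, run in polynomial time, and work in every metric. The constants are large, and we have not tried to optimize them.

**Theorem 1** *There is an $O(1)$-approximation for the FS-CkTRP with objective $\sum_c\omega_ct_c$, for any weights $\omega_c\ge0$. The same holds for $(\sum_c\omega_ct_c^p)^{1/p}$, for every fixed rational $p\ge1$, and for $\max_ct_c$. The ratio does not depend on $p$.*

**Theorem 2** *Suppose each client has a deadline $\tau_c$, and some schedule with transfers meets all deadlines. Then we can find a schedule without transfers in which $t_c=O(\tau_c)$ for every $c$.*

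In particular, transfers can be removed from any schedule while delaying each client by only a constant factor.

Our main subroutine needs some notation. An *$L$-tour system* gives each vehicle a closed walk of length at most $L$ from its depot. A *plan* is a nonnegative matrix $f$ on $S\times C$ whose row sums $f(s)$ and column sums $f(c)$ are at most 1. We refer to its entries and sums as *mass*.

**Definition 1** A *charge* is a nonnegative amount placed at a point. A family of charges is *$L$-affordable* if each can be divided among the vehicles whose depots are within distance $L$ of it, so that no vehicle pays more than $L$ in total. A plan $f$ is *$L$-affordable* if $f_{sc}>0$ implies $d(s,c)\le L$, and the charges $f_{sc}\,d(s,c)/Q$, placed at $c$, are $L$-affordable.

A *trip* is a closed walk that visits a list of items and then a list of clients. A set of trips *realizes* $f$ if there is a fractional flow from items, through trips that list them, to clients listed by those trips, with the following properties. Item $s$ sends $f(s)$, client $c$ receives $f(c)$, and each trip carries at most $Q$.

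**Theorem 3** *Let $f$ be an $L$-affordable plan, and suppose we are given an $L$-tour system visiting all items and clients of positive mass. Then we can find trips that realize $f$, and an $O(L)$-tour system in which the vehicles perform these trips one at a time.*

Theorems 1 and 2 are special cases of the following result. Cost functions are assumed to be computable in polynomial time, with rational or infinite values at rational arguments.

**Theorem 4** *There is an absolute constant $\kappa$ such that, given nondecreasing functions $\phi_c:[0,\infty)\to[0,\infty]$ and a rational $\epsilon\in(0,1]$, we can find a schedule without transfers satisfying*
$$\sum_c\phi_c(\epsilon t_c/\kappa)\le(1+\epsilon)\sum_c\phi_c(t_c^*)$$
*for the latencies $t^*$ of every schedule with transfers.*

Some scaling of time is necessary unless P = NP, since deciding whether a common deadline can be met contains the Hamiltonian path problem.

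We prove Theorem 3 in Section 2. It combines the grouping and matching of [4], an extreme point argument in the style of [16], and the cutting into bands of [15]. Section 3 handles items that a fractional solution uses only slightly, by concentrating their mass on items that we can afford to visit. Section 4 applies both tools to a time-indexed configuration LP of the kind used in [3,19]. Extensions are in Section 5.

## 2 Routing an Affordable Plan

In Sections 2 and 3 we assume $L>0$, and all hidden constants are absolute. The payments in Definition 1 can be found by a maximum flow computation. Three rules follow directly from the definition.

- **(A1)** The union of an $L$-affordable and an $L'$-affordable family is $(L+L')$-affordable.
- **(A2)** Multiplying $L$-affordable charges by factors at most $\alpha$, where $\alpha\ge1$, gives an $\alpha L$-affordable family.
- **(A3)** Splitting $L$-affordable charges, moving the parts by at most $L'$, and merging parts at the same point gives an $(L+L')$-affordable family.

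We use a bounded number of applications of these rules without comment. Call a family of masses $m$, each placed at a point, *light* if the charges $Lm/Q$ are $O(L)$-affordable. A light family amounts to $O(1)$ truckloads per vehicle.

The next lemma follows the splitting and matching argument of Even *et al.* [12].

**Lemma 1** *Suppose each vehicle has a closed walk from its depot, divided into segments of length at most $L$. Suppose the lengths of the segments, placed at their starting points, are $L$-affordable. Then we can find a $10L$-tour system that traverses each segment in one piece.*

*Proof* Group the segments of each walk into consecutive chunks of length in $[L,2L)$, leaving a final part of length less than $L$. The final part ends at the depot, so the walk's own vehicle can traverse it in time $2L$.

Assign each chunk fractionally to the vehicles that pay for it, in proportion to their payments. Each vehicle receives at most one chunk in total. Hence there is a matching that gives every chunk to a distinct vehicle paying for part of it. All points of the chunk are within $3L$ of that vehicle's depot, so traversing it and returning takes at most $8L$. □

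### 2.1 Reducing to Small Trees

We begin the proof of Theorem 3. Let $T$ be the given tour system, and fix one occurrence on $T$ of each point of positive mass.

**Groups.** Along each tour, divide the item mass into consecutive *groups* of mass exactly $Q$, except that the last may be smaller. A point may be split between two groups. Divide the client mass in the same way. Let $\ell_g$ be the length of the part of the tour spanned by group $g$. These lengths sum to at most $2L$ on each tour.

Splitting the entries of $f$ accordingly gives a bipartite multigraph on the groups. An edge $e=gg'$ arising from the pair $(s,c)$ has a flow $f_e>0$ and is placed at $c$. Give it length
$$\lambda_e=\ell_g+d(s,c)+\ell_{g'}\le3L .$$
Any two points of $g\cup g'$ are within distance $\lambda_e$, so there is a trip of length at most $3\lambda_e$ through $g$ and then $g'$.

The charges $f_e\lambda_e/Q$ are $O(L)$-affordable. Indeed, the terms $d(s,c)$ are covered by assumption, and the terms $\ell_g$ contribute at most $\ell_g$ per group, paid by the vehicle whose tour contains $g$. Write the payment of vehicle $i$ for edge $e$ as $a_{ie}f_e$, so that $\sum_ia_{ie}=\lambda_e/Q$.

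Our trips will always list whole groups. We may therefore change the edge flows, provided the total at each group stays fixed.

**A forest.** Consider the polytope of nonnegative edge flows that preserve the total at every group and the payment $\sum_ea_{ie}f_e$ of every vehicle. Replace $f$ by an extreme point, and discard edges of zero flow. The charges $f_e\lambda_e/Q$ are still $O(L)$-affordable.

The remaining columns of the constraint matrix are linearly independent, so some choice of rows makes them a nonsingular square matrix. Expand its determinant along the chosen vehicle rows, using Laplace's formula. A nonzero term partitions the edges into two sets $E_0$ and $F$ such that:

- The columns of $F$ are independent in the group rows. These rows form the incidence matrix of a bipartite multigraph, so $F$ is a forest.
- The columns of $E_0$ form a nonsingular matrix in the chosen vehicle rows. So the edges $e\in E_0$ can be matched to distinct vehicles $i$ with $a_{ie}>0$.

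A partition into a forest and a set that can be matched in this way is found by the matroid partition algorithm. Since $f_e\le Q$, the flows on $E_0$ are light.

**Cutting the forest.** Root each tree of $F$, view each edge as an interval of length $\lambda_e$, and measure depth from the root. For each integer $m\ge0$, consider each connected component $Z$ of the set of points with depth in $[mL,(m+1)L)$. By averaging, there is a depth in this range, different from the depths of all nodes, at which the edges crossing it within $Z$ have total flow at most
$$\frac1L\sum_e f_e\cdot\operatorname{length}(e\cap Z).$$
Delete these edges, for every $Z$.

All edges meeting a given $Z$ are placed within distance $O(L)$ of each other, and the sets $Z$ are disjoint. So the charges $f_e\lambda_e/Q$ pay $L/Q$ for each unit of deleted flow. In other words, the deleted flows are light.

Every descending path of length at least $2L$ crosses a whole band and loses an edge. Thus each remaining component has $\lambda$-diameter at most $4L$, and its points have diameter $O(L)$ under $d$.

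### 2.2 Forming the Trips

Call the flow on $E_0$ and on the deleted edges *residual*.

**Trips inside a component.** Let $U$ be a remaining component, possibly a single group. Let $m_g\le Q$ be the flow at group $g$ on the edges of $U$, and put $\Delta_U=\sum_{g\in U}(Q-m_g)$. A group falls short of $Q$ only because of residual flow, or because it is one of the two last groups of a tour. Hence the masses $\Delta_U$, each placed at a point of $U$, are light.

The vector $f/Q$ is a fractional matching of the bipartite graph $U$, so it is a convex combination of matchings. On average these leave $\Delta_U/Q$ groups unmatched. A minimum-cost matching computation therefore gives a matching $M$, with $u$ unmatched groups, such that
$$\sum_{e\in M}\lambda_e+Lu\ \le\ \sum_{e\in U}\frac{f_e\lambda_e}{Q}+\frac{L\Delta_U}{Q}. \tag{1}$$
Since $U$ has diameter $O(L)$, the right-hand sides of (1) are $O(L)$-affordable wherever in $U$ we place them.

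For each $gg'\in M$, make a trip carrying $\min(m_g,m_{g'})$. By (1), the lengths of these trips are $O(L)$-affordable. Of the masses $m_g$ in $U$, a total of at most $Qu+\Delta_U$ is not carried, and this is light by (1). It consists of equal amounts of item mass and client mass. Pair these arbitrarily and add them to the residual flow.

**Residual trips.** The residual flow is now light and joins points at distance $O(L)$. Let $h_{ii'}$ be its total from items on tour $i$ to clients on tour $i'$. If $h_{ii'}>0$ then $d(r_i,r_{i'})=O(L)$.

Regard $h$ as a flow in a bipartite graph with two copies of each vehicle. Cancel cycles until its support is a forest, preserving all row and column sums. For each remaining edge $ii'$, make $\lceil h_{ii'}/Q\rceil$ trips that traverse tour $i$ and then tour $i'$. Each has length $O(L)$.

The total length for this edge is $O(L)h_{ii'}/Q+O(L)$. The first terms are $O(L)$-affordable, because the row sums of $h$, placed at the depots, are light. For the second terms, root the forest and let the child end of each edge pay. Each vehicle then pays for at most two edges.

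*Proof (of Theorem 3)* The trips constructed above realize $f$. Each has length $O(L)$ and starts on $T$, and their lengths are $O(L)$-affordable. Insert each trip into $T$ at its starting point. Apply Lemma 1 at scale $O(L)$, taking as segments the trips and the edges of $T$. Each edge of $T$ is paid for by its own vehicle. □

## 3 Choosing the Items to Visit

A *fractional $L$-cover* is an explicit list of walks $P$ with weights $z_P\ge0$. Each walk has length at most $L$ and starts at a depot, and the walks of each vehicle have total weight at most 3. Write $z(v)=\sum_{P\ni v}z_P$.

### 3.1 Well-Covered Points

We use the following result of Goemans and Bertsimas [13]. Suppose nonnegative edge weights $y$ put at least 1 on every cut separating a set of terminals. Then a minimum spanning tree of the terminals, under shortest-path distances, has length at most $2\sum_ed(e)y_e$. With it we obtain an LP version of the tree cover argument of [12].

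**Lemma 2** *Given a fractional $L$-cover $z$ and $\delta\in(0,1]$, we can find an $O(L/\delta)$-tour system visiting $X=\{v\in S\cup C:z(v)\ge\delta\}$.*

*Proof* Contract $R$ to a point $r$. Let $F$ be the minimum spanning tree of the complete graph on $X\cup\{r\}$, with ties broken by a fixed order. Every point of $X$ is within $L$ of $r$, so every edge of $F$ has length at most $L$.

Take any $E\subseteq F$. Let $Y$ be the set of its endpoints in $X$, and let $I$ be the set of vehicles within distance $L$ of $Y$. No edge of $E$ is the heaviest on a cycle, so $E$ is contained in the minimum spanning tree of $Y\cup\{r\}$.

All walks that visit $Y$ belong to vehicles in $I$. With weights $z_P/\delta$, they put at least 1 on every cut separating $Y\cup\{r\}$. Passing to shortest-path distances through $r$ does not change the length of a minimum spanning tree. The quoted result therefore gives $d(E)\le6L|I|/\delta$.

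By the max-flow min-cut theorem, the edge lengths of $F$ are $O(L/\delta)$-affordable. Undo the contraction, so that each tree contains one depot. Double each tree into a closed walk, and apply Lemma 1 with its edges as segments. □

### 3.2 Concentrating the Remaining Mass

A plan may draw small amounts from more items than the fleet can visit. The next lemma moves this mass onto items that can be visited.

**Lemma 3** *Let $T$ be an $L$-tour system, $z$ a fractional $L$-cover, and $f$ an $L$-affordable plan whose clients of positive mass lie on $T$. Suppose $f(s)\le z(s)\le1/4$ for every item $s$ not on $T$. Then we can find:*

1. *a set $N$ of items not on $T$, and an $O(L)$-tour system visiting $N$ and all points of $T$;*
2. *an $O(L)$-affordable plan $f'$ with $f'(s)\le1$ for $s\in N$. It is obtained from $f$ by moving all mass on items that are neither on $T$ nor in $N$ to items of $N$, keeping the client of each unit of mass.*

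*Proof* Initially all items not on $T$ are *closed*. We will *open* some of them, and these form $N$.

Divide the mass on closed items into *parcels* labelled $(s,c,P)$, where $s\in P$, so that the parcels with a given $s$ and $P$ have total mass at most $z_P$. This is possible because $f(s)\le z(s)$. Place each parcel at its client.

List the closed items of each walk $P$ in order of first visit. Divide the list into consecutive *pieces* of $Q$ items, called *full*, and at most one final piece with fewer. The parcels on a piece have mass at most $Qz_P$. Let $d(\pi)$ be the length of the part of $P$ spanned by piece $\pi$.

A parcel on a full piece $\pi$ has *price* $d(s,c)+d(\pi)\le2L$. The charges
$$\text{mass}\times\text{price}/Q \tag{2}$$
are $O(L)$-affordable. The terms $d(s,c)$ are covered by assumption. The terms $d(\pi)$ cost the vehicle of $P$ at most $z_PL$ per walk, and so at most $3L$ in total.

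A full piece is *fresh* while more than half of its items are closed. A parcel is *active* if it lies on a fresh piece and has not been redirected. A parcel that stops being active never becomes active again. We redirect parcels in three stages.

*Stage 1.* Fix an occurrence on $T$ of each client of positive mass, and process the tours in turn. While the active parcels on the current tour have mass at least $Q/4$, let $G$ be the first $Q/4$ of this mass along the tour, splitting a parcel if necessary. Let $\ell_G$ be the length of tour spanned by $G$.

Choose a parcel of $G$ with the least price $\lambda_G$. Open all closed items of its piece, and add a detour of length at most $2\lambda_G$ from its client through that piece. Redirect $G$ evenly to the newly opened items. There are more than $Q/2$ of them, so each receives at most $1/2$.

The sets $G$ on one tour span edge-disjoint parts of it, so the charges $\ell_G$ are $O(L)$-affordable. Also, $\lambda_G$ is at most four times the sum of (2) over $G$. Thus the detour lengths are $O(L)$-affordable. So is the redirected part of the plan, since its distances are at most $\ell_G+\lambda_G\le3L$.

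*Stage 2.* Consider each full piece that is no longer fresh, lying on a walk $P$. Take its parcels that have closed items and have not been redirected, and redirect them evenly to its open items. The piece has at least as many open items as closed ones, so each open item receives at most $z_P$. Over all walks, an item $s$ receives at most $z(s)\le1/4$. The new distance of a parcel is at most its price, so (2) pays for it.

*Stage 3.* Consider the parcels that still have closed items and have not been redirected. They lie on pieces that are not full, or they are active. Those of the first kind have mass at most $3Q$ over the walks of each vehicle. Those of the second kind have mass less than $Q/4$ on each tour. Hence these parcels are light.

Each vehicle $i$ in turn does the following six times: it picks its walk in $z$ with the most closed items, and opens them. Suppose it opens $n_i$ items altogether. At the end, each of its walks has at most $n_i/6$ closed items. The parcels on its walks whose items are still closed therefore have mass at most $n_i/2$.

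Redirect those not yet redirected evenly to these $n_i$ items, so that each item receives at most $1/2$. The new distances are at most $3L$. Since the parcels are light, this part of the plan is $O(L)$-affordable.

Finally, undo the redirection of every parcel whose original item is now open. This gives an $O(L)$-affordable plan $f'$ of the required form. An item of $N$ has at most $1/4$ of original mass, at most $1/2$ from the step that opened it, and at most $1/4$ from Stage 2.

For the tour system, apply Lemma 1 to $T$ with the detours of Stage 1 inserted. Then let each vehicle traverse and return from its six walks. □

## 4 Proofs of Theorems 1, 2 and 4

Let $K\ge1$ be an integer that bounds the hidden constants in Theorem 3 and Lemmas 2 and 3. Set
$$\delta=\frac\epsilon4,\qquad B=32K,\qquad L_j=\frac{B^j}{4K^2},\qquad D_j=\frac{\delta L_j}{2K}\le\frac{L_j}8 .$$
The *levels* are $j=0,\dots,J$, where $J\ge1$ is least with $D_J\ge|V|\max d$. Define $\phi_{c0}=\phi_c(0)$, and $\phi_{cj}=\phi_c(D_{j-1})$ for $j\ge1$.

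### 4.1 The Relaxation

The variable $x_{scij}$ represents client $c$ receiving item $s$ at level $j$, with vehicle $i$ paying for the transport. It exists only if $d(s,c)\le D_j$, $d(r_i,c)\le D_j$ and $\phi_{cj}<\infty$. For $v\in S\cup C$, let $x(v,j)$ be the sum of the level-$j$ variables involving $v$. Let $\mathcal P_{ij}$ be the set of paths from $r_i$ of length at most $D_j$.

$$\begin{aligned}
\min\quad&\sum_{c,j}\phi_{cj}\,x(c,j)&&&&\text{(LP)}\\
\text{s.t.}\quad&\sum_jx(c,j)=1,\qquad\sum_jx(s,j)\le1&&\forall c,s&&(3)\\
&\sum_{s,c}d(s,c)\,x_{scij}\le QD_j&&\forall i,j&&(4)\\
&\sum_{j'\le j}x(v,j')\le\sum_i\ \sum_{P\in\mathcal P_{ij}:\,v\in P}z^j_P&&\forall v,j&&(5)\\
&\sum_{P\in\mathcal P_{ij}}z^j_P\le1&&\forall i,j&&(6)\\
&x,z\ge0 .
\end{aligned}$$

If every schedule with transfers has infinite cost, any schedule satisfies Theorem 4. So assume one has finite cost.

**Lemma 4** *$OPT_{LP}\le\sum_c\phi_c(t_c^*)$ for every schedule with transfers.*

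*Proof* Give client $c$ the least level $j<J$ with $t_c^*\le D_j$, or level $J$ if there is none. Then $\phi_{cj}\le\phi_c(t_c^*)$.

Suppose $c$ has level $j<J$ and receives item $s$, which vehicle $i$ carries for a distance $\ell_i$. Set $x_{scij}=\ell_i/\sum_{i'}\ell_{i'}$. If the sum is zero, give value 1 to the delivering vehicle.

These variables exist. The item reaches $c$ by time $D_j$, so $d(s,c)\le D_j$. Following vehicle $i$ until it loads the item, and then following the item, shows that $d(r_i,c)\le D_j$. We have $d(s,c)x_{scij}\le\ell_i$, and vehicle $i$ never holds more than $Q$ items, which gives (4). For (5) and (6), put weight 1 on the path through the points each vehicle visits by time $D_j$.

At level $J$, let vehicle 1 pay for all remaining pairs and take a path through all points. The choice of $J$ makes this feasible. □

**Lemma 5** *We can find a solution of cost at most $OPT_{LP}$, with polynomial support, that satisfies (3)–(5) and satisfies (6) with right-hand side 3.*

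*Proof* This is the approximate separation argument of [2], as used in [18,19]. The only exponential family of dual constraints is $\sum_{v\in P}\theta_{vj}\le\beta_{ij}$ for $P\in\mathcal P_{ij}$. Finding a rooted path of bounded length with the most points has a $(2+\eta)$-approximation for every fixed $\eta>0$ [8]. Scaling weights and duplicating points gives a 3-approximation for nonnegative weights $\theta$.

Run the ellipsoid method on the dual of the program with right-hand side 3, asking for value at least $\upsilon$ and separating with this approximation. If a point passes all tests, then tripling $\beta$ makes it feasible for the dual of (LP), with the same value. In that case $\upsilon\le OPT_{LP}$. Otherwise the polynomially many generated paths support a solution of cost less than $\upsilon$. All optimal values involved have polynomial bit length, so binary search on $\upsilon$ completes the proof. □

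Each $z^j$ is now a fractional $D_j$-cover. Next we apply filtering [17]. Let $j_c$ be the first level with $\sum_{j\le j_c}x(c,j)\ge\delta$. Raise all mass of client $c$ at lower levels to level $j_c$, and let $f^j$ be the resulting plan at level $j$.

Less than $\delta$ of the mass of $c$ is raised, and more than $1-\delta$ of it was already at level $j_c$ or above. Hence
$$\sum_{c,j}\phi_{cj}f^j(c)\le\frac{OPT_{LP}}{1-\delta}\le(1+\epsilon)OPT_{LP}. \tag{7}$$
The pairs of $f^j$ have length at most $D_j$, and $f^j$ is $2D_j$-affordable by (4) and (A1). By (5), $f^j(c)>0$ implies $z^j(c)\ge\delta$.

### 4.2 The Algorithm

We process the levels in increasing order. Concentrating the mass of one level can use up items intended for later levels. We compensate those levels with the items that have just been released. Let $T_{-1}$ consist of the trivial tours at the depots.

**function** Process-Level($j$)

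1. Let $T$ be $T_{j-1}$ followed by the tours of Lemma 2 for $z^j$ and $\delta$.
2. Apply Lemma 3 to $T$, $z^j$ and $f^j$, with $L=L_j$. Call the new tour system $T_j$, and replace $f^j$ by the new plan.
3. For each item $s'\in N$ whose total mass over all levels exceeds 1, move the excess out of levels above $j$. Move it to items $s$ that sent mass to $s'$ in step 2, giving each at most what it sent to $s'$. The moved mass keeps its client and its level.
4. Apply Theorem 3 to $T_j$ and $f^j$, with $L=KL_j$. Append the resulting tours to the vehicles' routes.

**end function**

### 4.3 Analysis

**Lemma 6** *Every step is well defined. The values $f^j(c)$ never change, and after each level every item has total mass at most 1.*

*Proof* No step changes the client or level of any mass. We prove the rest by induction, together with two invariants that hold before level $j$ is processed:

- (a) $T_{j-1}$ has tours of length at most $KL_{j-1}$ and visits every item with mass at a level below $j$.
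- (b) Every item $s$ not on $T_{j-1}$ satisfies $\sum_{h\le t}f^h(s)\le z^t(s)$ for all levels $t$.

Both hold initially. For (b), use (5) and the fact that filtering only raises mass.

*The plan $f^j$ is $L_j$-affordable before step 2.* Consider an earlier level $h$. Mass moved in its step 2 from $s$ to $s'$, with client $c$, satisfies
$$d(s,s')\le d(s,c)+d(s',c)\le(K+1)L_h .$$
The plans before and after that step were $L_h$- and $KL_h$-affordable. So the charges $\text{mass}\times d(s,s')/Q$, placed at $c$, are $(K+1)L_h$-affordable. Step 3 moves at most the same mass in the opposite direction, so these charges cover the resulting increase in transport.

Put
$$E=\sum_{h<j}(K+1)L_h\le4KL_{j-1}=L_j/8 .$$
A unit of level-$j$ mass moves at most once per earlier level, so its pair always has length at most $D_j+E$. By (A1), the original charges of $f^j$ and all the extra charges are together $(2D_j+E)$-affordable. An extra charge from level $h$ lies within $KL_h+D_j+E\le D_j+2E$ of the level-$j$ client that needs it. By (A3), $f^j$ is $3(D_j+E)$-affordable, and $3(D_j+E)\le L_j$.

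*Lemma 3 applies.* The tours of $T$ have length at most $KL_{j-1}+KD_j/\delta\le L_j$. They visit every point with $z^j(v)\ge\delta$, including every client of $f^j$. By (b), an item not on $T$ has $f^j(s)\le z^j(s)<\delta\le1/4$. The lemma gives invariant (a) for the next level, and the hypotheses of Theorem 3 in step 4.

*Step 3 is possible.* An item $s'\in N$ is not on $T$, so by (a) it has no mass below level $j$. Its new level-$j$ mass is at most 1. Its excess is therefore at most its mass above level $j$. The excess is also at most what it received in step 2, since its total was at most 1 before.

Finally, an item that sent mass in step 2 gets back no more than it sent, and only at higher levels. Its total stays at most 1, and its partial sums in (b) do not increase. All other items not on $T_j$ are unchanged, so (b) is preserved. □

*Proof (of Theorem 4)* Form a network with one unit of supply at each item, one unit of demand at each client, and a node of capacity $Q$ for each trip. Join each trip to the items and clients it lists. The arc from a level-$j$ trip to client $c$ costs $\phi_{cj}$.

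The trips of level $j$ realize $f^j$. By Lemma 6 and (7), the network has a fractional flow that meets all demands at cost at most $(1+\epsilon)OPT_{LP}$. Compute an integral flow of no greater cost. Each vehicle follows its route, and on each trip loads and delivers the items this flow assigns to it. This is a schedule without transfers.

The trips of level $j$ end by time $\sum_{h\le j}K^2L_h\le B^j/2$. For $j=0$ this means time 0, because distances are integers. For $j\ge1$ we have $B^j/2=\kappa D_{j-1}/\epsilon$, where $\kappa=16K^3B$. In both cases a client served at level $j$ has $\phi_c(\epsilon t_c/\kappa)\le\phi_{cj}$. Lemma 4 now gives the stated bound.

There are polynomially many levels, and each constructs polynomially many parcels, groups and trips. Repeated points of $T_j$ can be shortcut. Only steps 2 and 3 change the plans. They use addition, subtraction, comparison, the threshold $Q/4$, and one division of each parcel by an integer at most $|S|$. A common denominator for the plans and $z$ thus grows by a factor of at most $4\cdot|S|!$ per level. The running time is polynomial. □

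*Proof (of Theorems 1 and 2)* Apply Theorem 4 with $\epsilon=1$.

For Theorem 2, let $\phi_c(t)$ be 0 for $t\le\tau_c$ and $\infty$ otherwise. Then $t_c\le\kappa\tau_c$ for every client. Trying the common deadlines $0,1,2,4,\dots$ gives a $2\kappa$-approximation for the makespan.

For the other objectives, let $\phi_c(t)$ be $\omega_ct^p$, with positive values rounded up to a power of two. The ratio is at most $4^{1/p}\kappa\le4\kappa$. □

## 5 Extensions to FS-CkTRP

**Release times.** Suppose items become available, and clients become ready, at given integer times. Latency is still measured from time 0. Increase $J$ so that $D_J$ exceeds all release times, and let the variables and paths of level $j$ use only points released by $D_j$.

Step 2 moves mass only to items on walks of $z^j$. Step 3 moves later mass only to items that carried mass at level $j$. So every point of positive mass in $f^j$ is released by $D_j$, and these are the only points listed by its trips. Starting the tours of level $j$ no earlier than $\lfloor D_j\rfloor$ at most doubles $\kappa$. Theorems 1, 2 and 4 therefore hold for stock that arrives according to a known timetable.

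**Service delays.** Suppose loading an item or serving a client $v$ takes integer time $\sigma(v)$, and latency is measured at the end of service. As in [18,19], set $d'(u,v)=d(u,v)+(\sigma(u)+\sigma(v))/2$ for $u\ne v$, with $\sigma=0$ at depots.

In a schedule without transfers or unnecessary stops, the true latency of $c$ is its latency under $d'$ plus $\sigma(c)/2$. This is at most twice its latency under $d'$. Scaling $d'$ to be integral, we obtain Theorem 1 with a further factor of 2.

## 6 Concluding Remarks

For identical vehicles, interchangeable items and unit demands, latency routing with finite stock has a constant-factor approximation in every metric. The algorithm needs only an uncapacitated orienteering oracle, and after filtering it delays all fractional deliveries by a bounded factor. This is why one rounding handles weights, norms and deadlines.

Two parts of the model of [18] remain open under finite stock. We use equal capacities whenever one vehicle takes over a truckload charged to another. We use unit demands in the final flow computation, which could divide a larger demand among several trips. It would also be valuable to bring the constant for total latency close to those known for unlimited stock.
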